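# On the savings from prior entanglement in noiseless quantum networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one party sends classical bits to another over a noiseless quantum channel, prior entanglement halves the number of qubits required, and can do no better. We show that no such limit holds when many pairs of parties share a network.

We construct directed acyclic networks of $N$ noiseless qubit links, whose only task is to deliver independent classical messages from senders to receivers. In these networks, EPR pairs shared among the nodes reduce the total number of qubits sent by a factor of at least $N^{\gamma}$, for a constant $\gamma>0$, bounded error, and all sufficiently long messages. The lower bound holds for arbitrary quantum protocols, including those that use the links to distribute entanglement. Its proof combines sumset inequalities for entropy, conditioned on quantum systems, with a product of networks that amplifies a constant gap to a polynomial one.

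## 1. Introduction

Suppose that Alice wishes to convey $n$ classical bits to Bob by sending qubits. If they begin unentangled, $n$ qubits are necessary [17]. If they share EPR pairs, superdense coding [8] brings this down to $n/2$. Cleve, van Dam, Nielsen and Tapp [13] showed that there is no further saving, and Nayak and Salzman [23] found the optimal bound: if Alice sends $m_A$ qubits, Bob recovers a uniformly random message with probability at most $2^{2m_A-n}$, whatever state they share and however much he sends back.

Nayak and Salzman present their results as evidence on a broader question, whether prior entanglement ever saves much more than a factor of two in quantum communication. Large savings are now known for *computational* problems, for instance in one-way [3] and multiparty [12] models. Large gains in capacity are also known for *noisy* quantum channels [7], and entanglement can help on suitably designed classical multiple-access channels [20, 27].

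This paper keeps the original task and the original channels: classical bits are to be transmitted over noiseless qubit links. The only change is that there are many senders and receivers, joined by a network as in the theory of network coding [2]. For a single pair the saving is still at most two, as one sees by applying the Nayak–Salzman bound to cuts of the network. For many pairs it can be polynomially large.

**Theorem 1.1.** *There is a constant $\gamma>0$ such that, for infinitely many $N$, some directed acyclic network with $N$ links and at most $N$ sender–receiver pairs has the following properties. Let $n\ge1$, and let the senders hold independent, uniformly random $n$-bit messages.*

1. *If any two nodes may share EPR pairs, all the messages can be delivered without error by sending $\lceil n/2\rceil$ qubits on each link, and hence $N\lceil n/2\rceil$ qubits in all. Alternatively, $n$ classical bits per link suffice.*
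2. *If the nodes share randomness but no prior entanglement, and the receivers recover their messages with average probability $\delta$, then the total number of qubits sent is at least*
$$N^{1+\gamma}\,(\delta n-1).$$

In terms of capacity, with every link carrying one qubit per use, each pair obtains at least $2$ bits per use with prior entanglement. Without it, the best common rate is at most $N^{-\gamma}$. For error-free protocols with $k$ pairs the saving never exceeds $2k$ (Theorem 4.3), so polynomial growth is the most one can have.

*Remark.* The links are one-way, and the proof relies on this. The constant $\gamma$ comes from a separating-hyperplane argument, and we do not estimate it. Part 2 remains true when the two ends of each link, and each sender and its receiver, are given independent entangled states (see Section 4.2). The saving is therefore not a form of superdense coding.

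The closest earlier work is that of Leung, Oppenheim and Winter [21], who study noiseless quantum networks with free EPR pairs between any two nodes. For the butterfly network they find exactly twice the classical rates. They relate the general assisted problem to classical network coding, subject to a proposition that they leave unproved. Theorem 1.1 shows that classical outer bounds do not carry over, even up to a constant factor. We know of no published network of noiseless qubit links in which prior entanglement saves more than a factor of two in delivering independent classical messages.

The main difficulty is that a quantum network can create entanglement for itself. Any node may entangle its neighbours, and what it sends them cannot be copied in the analysis. A lower bound against classical links says nothing about such protocols.

We first build a fixed network in which every efficient protocol must imitate addition modulo 4. One of its demands can be met by the three-party protocol of Buhrman, Cleve and van Dam [11]. Without prior entanglement, meeting that demand contradicts sumset inequalities for entropy of the kind found in [18, 25]. To apply these inequalities we duplicate some nodes and reconnect their outputs, without copying any quantum system. This is an instance of the inflation method of Wolfe, Spekkens and Fritz [26]. Forcing algebraic structure through demands is an idea from classical network coding [14, 15]. So are the replacement of noisy links by noiseless ones [19] and the reduction to one receiver per message [22].

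We then amplify the gap by implementing the links of one network with copies of another. Polynomial amplification was obtained for classical index coding by Blasiak, Kleinberg and Lubetzky [9], and a product of undirected networks along graphs of high girth appears in [10]. Our product handles quantum protocols, and uses a graph-packing theorem to keep the size polynomial in the gap.

### 1.1 Organisation of the paper

Section 2 describes the model and states the published results that we use. Section 3 proves a constant gap for a fixed network, first when its costly links carry classical words, and then when they are arbitrary quantum channels. Section 4 amplifies this gap and proves Theorem 1.1.

## 2. Preliminaries

### 2.1 The communication model

A *network* is a finite directed acyclic multigraph, together with a list of messages and demands. Each *message* is held by one node. A *terminal* is a node that holds no message and has no outgoing link. A *demand* $(i,v)$ requires terminal $v$ to output message $i$.

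In a *pair network*, each message has exactly one demand. The holders, called *senders*, are distinct and have no incoming links. The demanding terminals, called *receivers*, are also distinct.

In a *protocol* the nodes act in topological order. Each applies a quantum channel to its messages, the systems it has received, and its share of any prior entanglement. It then places a prescribed number of qubits on each outgoing link. Terminals measure to obtain their outputs. Since the graph is acyclic, further rounds would add nothing. All quantum systems are finite-dimensional.

A network is *solvable* if it has an error-free protocol for one-bit messages in which every link carries one classical bit, and the prior entanglement consists of EPR pairs.

For lower bounds we use a more flexible notion. An *experiment* on a network consists of:

- for each message $i$, a state on two systems $R_iA_i$, these states being independent; the holder receives $A_i$, and the *reference* $R_i$ is set aside;
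- for each non-terminal node, a channel from all the systems it receives to one system per outgoing link;
- for each link, a channel that is applied to the system crossing it.

There is no other shared state. The *yield* of a demand $(i,v)$ is the mutual information $I(R_i:V_v)$, where $V_v$ is everything that reaches $v$. The *load* of a link is $I(F:D)$, where $D$ is the output of the link and $F$ purifies the reduced state of its input. When two experiments are run side by side, their yields add, and so do their loads.

We divide the links into *free* links and *toll* links. The channel on a free link is taken to be the identity. A network is *shallow* if no directed path contains two toll links. Given positive integer *prices* $\mu_e$ on its toll links, we call a network *sound* if every experiment satisfies
$$\sum_{\text{demands } j}\mathrm{yield}(j)\;\le\;\sum_{\text{toll links } e}\mu_e\,\mathrm{load}(e). \tag{1}$$
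Our aim is a sound, solvable pair network whose total price is much smaller than its number of pairs. Prices are only a device for the proof, and are removed at the end.

### 2.2 Miscellanea

We write $H$ for von Neumann entropy, in bits. We use data processing, strong subadditivity and Fano's inequality freely. Given classical variables and a quantum system $Z$, the function $S\mapsto H(S\mid Z)$ on sets of these variables is non-negative, monotone and submodular.

The first result we need is position-based coding [4], combined with the quantum Stein lemma [16].

**Theorem 2.1 (Anshu, Jain, Warsi).** *Let $\psi_{RA}$ be a pure state, $\mathcal N$ a channel from $A$ to $V$, and $0<\rho<I(R:V)$. Put $n=\lfloor\rho T\rfloor$. Prepare $2^n$ copies of $\psi^{\otimes T}$, choose $X\in\{0,1\}^n$ uniformly, and send the $A$-part of copy $X$ through $\mathcal N^{\otimes T}$. Then $X$ can be recovered from the output and the $R$-parts of all the copies, with error probability tending to $0$ as $T\to\infty$.*

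Note that the encoding does not depend on $\mathcal N$, and that the $R$-parts by themselves are independent of $X$.

**Theorem 2.2 (Quantum reverse Shannon theorem for a fixed source [1, 5]).** *Let $\psi_{FC}$ be a pure state, $\mathcal N$ a channel from $C$ to $D$, and $\lambda>I(F:D)$. Two parties who share a maximally entangled state can simulate $\mathcal N^{\otimes T}$ on $\psi^{\otimes T}$ as follows. The first measures $C^T$ together with her half of the state, and sends an outcome of at most $\lambda T$ bits. The second applies a channel to the outcome and his half. The error in the joint state of $F^TD^T$ tends to $0$ in trace distance as $T\to\infty$.*

**Theorem 2.3 (Sauer, Spencer [24]).** *Two graphs on $k$ vertices, with maximum degrees $\Delta_1,\Delta_2$ satisfying $2\Delta_1\Delta_2<k$, can be placed on the same $k$ vertices so that they have no edge in common.*

## 3. Bounds for a fixed network

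### 3.1 Encoding with EPR pairs

Consider the following fifteen linear forms in variables $x,y,r,s$ over $\mathbb Z_4$:
$$\begin{gathered}
x,\quad y,\quad r,\quad s,\qquad 2x,\quad 2y,\quad 2x+2y,\\
x+y,\quad x+s,\quad r+y,\quad r+s,\quad r-x,\quad s-y,\quad x+y+s,\quad x+2y .
\end{gathered}$$
The value of a form $f$ occupies $w_f$ bits, where $w_f=1$ for $2x$, $2y$ and $2x+2y$, and $w_f=2$ otherwise. A two-bit value is treated as two messages, and travels over two parallel links.

The network $\mathcal B$ has four nodes that hold $x,y,r,s$. The holder of $x$ is Alice, and the holder of $y$ is Bob. For each form $f$ there are three more nodes:

- a *pad node*, which holds an element $p_f$ of the range of $f$;
- a *coder*, with free links from the pad node and from the holders of the variables in $f$;
- a *relay*, with $w_f$ toll links from the coder.

A terminal *sees* $f$ if it has free links from the relay of $f$. It *knows* $f$ if it also has free links from the pad node of $f$. There are three kinds of terminal.

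- **(T1)** For each variable $v$, a terminal knows the form $v$ and demands the variable $v$.
- **(T2)** For each form $f$, and each set $S$ of other forms whose $\mathbb Z_4$-span contains $f$, a terminal knows every form in $S$, sees $f$, and demands $p_f$.
- **(T3)** Carol knows $2x+2y$, sees $x+y$, and demands $p_{x+y}$. She also has one toll link from Alice and one from Bob.

Finally, a *helper* node, with no messages and no incoming links, has two free links to Alice and two to Carol. The network $\mathcal B$ is shallow.

**Lemma 3.1.** *The network $\mathcal B$ is solvable.*

*Proof.* Pads and variables are sent unchanged on their free links. The coder of $f$ sends $f+p_f$, and the relay forwards it. This meets the demands in (T1) and (T2).

The helper shares an EPR pair with Bob. It applies a controlled-NOT from its half to a fresh qubit, and teleports [6] its two qubits to Alice and Carol. Alice, Bob and Carol now share $(|000\rangle+|111\rangle)/\sqrt2$.

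Write $x+y=z+2u$ in $\mathbb Z_4$, with $z,u\in\{0,1\}$. Carol obtains $z$ from $2x+2y$. As in [11], the three parties multiply their basis state $|1\rangle$ by $i^x$, $i^y$ and $i^{-z}$ respectively, which gives
$$\tfrac1{\sqrt2}\big(|000\rangle+(-1)^u|111\rangle\big).$$
They measure in the Hadamard basis, and obtain three bits of parity $u$. Alice and Bob send their bits to Carol. She computes $x+y$, and hence $p_{x+y}$. ∎

### 3.2 Encoding with classical words

We now turn to lower bounds. From here on, $x,y,r,s$ and $p_f$ are only the names of long strings, and no algebraic structure is assumed.

An *$\epsilon$-code* of length $n\ge1$ on $\mathcal B$ is an experiment, modified as follows.

- Each message $i$ has a uniformly random value $X_i\in\{0,1\}^n$, which is independent of $R_i$. The triples $X_iR_iA_i$ are mutually independent.
- The two ends of each toll link share an entangled state of their own. The system placed on the link is measured together with the tail's half of this state, giving a classical *word* of at most $(1+\epsilon)n$ bits. The head receives a system computed from the word and the other half.
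- Every demand $(i,v)$ satisfies $H(X_i\mid R_iV_v)\le\epsilon n$.

The free links still carry arbitrary quantum systems.

Fix an $\epsilon$-code, and halt it just after the words are produced. The part that has run so far splits into blocks, each of which has a *record*.

The *variable block* of $v$ consists of the holder of $v$ and its messages. The block of $x$ also contains the helper and Alice's toll link, and produces a word $a$. The block of $y$ also contains Bob's toll link, and produces a word $b$. The record of each of these two blocks is Carol's half of the state on its toll link, together with, in the case of $x$, the systems the helper sent her. The records of $r$ and $s$ are empty.

The *form block* of $f$ consists of the pad node, the coder and the toll links of $f$. It is fed by the variable blocks that occur in $f$. We regard its $w_f$ words as a single word, written $[f]$. Its record consists of $p_f$, the references of $p_f$, the relay's halves of the states on its toll links, and all the systems that the pad node sent to terminals.

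Let $Z$ comprise all the records. For sets of words $S,S'$, put
$$h(S)=\tfrac1n H(S\mid Z),\qquad h(S\mid S')=h(S\cup S')-h(S').$$
The *past* of $S$ consists of the blocks that produce its words, and the variable blocks that feed them.

**Observation 3.2.** *The value $h(S)$ depends only on the blocks in the past of $S$ and the connections among them. If $S$ and $S'$ have disjoint pasts, then $h(S\cup S')=h(S)+h(S')$.*

*Proof.* The blocks start in independent states, and interact only through the inputs to the coders. Neither a coder nor the measurement that follows it acts on a record. So discarding $[f]$ leaves the other words and all the records in the same state as if the coder of $f$ had never run. Once the words outside $S$ are discarded, the records outside the past of $S$ are therefore independent of $S$ and the remaining records, and can be dropped from the conditioning. For the same reason, disjoint pasts give a product state. ∎

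We write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(\epsilon)$, with an absolute constant. We say that $S$ *determines* a word $c$ if $h(c\mid S)\lesssim0$. Such relations will be chained only a bounded number of times.

**Lemma 3.3.** *Every $\epsilon$-code has the following properties.*

1. $h(a)\lesssim1$, $h(b)\lesssim1$, *and* $h([f])\lesssim w_f$.
2. $h([v])\gtrsim2$ *for each variable $v$.*
3. *If $f$ lies in the span of a set $S$ of forms, then their words $[S]$ determine $[f]$.*
4. *The words $a,b,[2x+2y]$ determine $[x+y]$.*
5. *The words $a,[2x]$ determine $[x]$, and the words $b,[2y]$ determine $[y]$.*

*Proof.* Part 1 follows from the lengths of the words.

For part 2, let $R$ denote the references of $v$. The system $RZ$ is independent of $v$. Everything that the terminal in (T1) receives is computed from $[v]$ and $Z$. Hence
$$2(1-\epsilon)n\;\le\;I(v:[v]RZ)\;=\;I(v:[v]\mid RZ)\;\le\;H([v]\mid Z).$$

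For part 3, we may assume $f\notin S$. Let $O$ consist of $[S]$, the records of the form blocks in $S$, the references of $p_f$, and the halves held by the relay of $f$. Then $O$ is independent of $p_f$. Everything that the terminal in (T2) receives is computed from $[f]$ and $O$, without touching the references of $p_f$. Therefore
$$\begin{aligned}
w_f(1-\epsilon)n\;&\le\;I(p_f:[f]\mid O)\\
&=\;H([f]\mid O)-H([f]\mid O\,p_f)\\
&\le\;w_f(1+\epsilon)n-n\,h([f]\mid[S]).
\end{aligned}$$
The last step holds because $O\,p_f$ is a part of $[S]Z$. Thus $h([f]\mid[S])\le4\epsilon$.

Part 4 is the same calculation for Carol. Take $f=x+y$ and $S=\{2x+2y\}$, and add to $O$ the words $a,b$ and the records of the variable blocks.

For part 5, consider the words $a,[2x],b,[y]$. They determine in turn $[2x+2y]$ by part 3, $[x+y]$ by part 4, and $[x]$ by part 3. The sets $\{[x],a,[2x]\}$ and $\{b,[y]\}$ have disjoint pasts, so
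$$h([x]\mid a,[2x])\;=\;h([x]\mid a,[2x],b,[y])\;\lesssim\;0 .$$
The claim for $y$ is proved in the same way. ∎

Part 5 uses the independence of the blocks of $x$ and $y$. The EPR pair between Bob and the helper in Lemma 3.1 removes this independence.

**Lemma 3.4.** *There is an $\epsilon_0>0$ such that $\mathcal B$ has no $\epsilon_0$-code of any length.*

*Proof.* Given an $\epsilon$-code, we build a second system of blocks. Add independent copies $x',y'$ of the variable blocks $x,y$, with their own records, and with words $a',b'$. Feed the form block $r-x$ from $x'$ in place of $x$, and the form block $s-y$ from $y'$ in place of $y$. Call their words $[r-x']$ and $[s-y']$. All other connections are unchanged, and unused outputs are discarded. No quantum system is used twice.

Define $\tilde h$ for this system as $h$ was defined for the first. The proof of Observation 3.2 applies to it as well. In particular, suppose that the past of $S$ contains at most one of $x,x'$ and at most one of $y,y'$. Then $\tilde h(S)$ equals the value of $h$ on the same words with the primes removed. So all the conclusions of Lemma 3.3 that do not involve $r-x$ or $s-y$ also hold for $\tilde h$.

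Put
$$W=\{a,\;b,\;a',\;b',\;[r-x'],\;[s-y']\},\qquad g(S)=\tilde h(S\mid W).$$
We derive two incompatible estimates of $g([x+2y])$.

*Step 1: the variables.* The four sets
$$\{[x],a\},\qquad\{[y],b\},\qquad\{[r],a',[r-x']\},\qquad\{[s],b',[s-y']\}$$
have disjoint pasts. Hence $g$ is additive on subsets of $\{[x],[y],[r],[s]\}$. Moreover, $g([x])=h([x]\mid a)\gtrsim2-1$. Since $[r]$ and $[r-x]$ determine $[x]$ in the first system,
$$g([r])=h([r]\mid a,[r-x])\;\gtrsim\;h([r],[x])-h(a)-h([r-x])\;\gtrsim\;4-1-2 .$$
The same arguments apply to $y$ and $s$, so
$$g([v])\gtrsim1\qquad\text{for }v=x,y,r,s. \tag{2}$$

*Step 2: sums of two variables.* Parts 1 and 4 of Lemma 3.3 give $h([x+y]\mid a,b)\lesssim1$. We drop some of the conditioning in $g$, and pass to the first system:
$$\begin{aligned}
g([x+y])&\le\tilde h([x+y]\mid a,b)=h([x+y]\mid a,b),\\
g([r+y])&\le\tilde h([r+y]\mid a',b,[r-x'])=h([r+y]\mid a,b,[r-x]),\\
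g([x+s])&\le\tilde h([x+s]\mid a,b',[s-y'])=h([x+s]\mid a,b,[s-y]),\\
g([r+s])&\le\tilde h([r+s]\mid a',b',[r-x'],[s-y'])=h([r+s]\mid a,b,[r-x],[s-y]).
\end{aligned}$$
In each of the rightmost expressions, the word is determined by the conditioning together with $[x+y]$. Therefore
$$g([x+y]),\;\;g([r+y]),\;\;g([x+s]),\;\;g([r+s])\;\lesssim\;1. \tag{3}$$

*Step 3: the upper estimate.* If each of two sets $S_1,S_2$ determines $c$, then submodularity and monotonicity give
$$g(c)+g(S_1\cup S_2)\;\lesssim\;g(S_1)+g(S_2). \tag{4}$$
First take $S_1=\{[x+y],[s]\}$, $S_2=\{[x+s],[y]\}$ and $c=[x+y+s]$. The union determines $[x]$. By (3), (4) and additivity,
$$g([x+y+s])+g([x])+g([y])+g([s])\;\lesssim\;2+g([y])+g([s]).$$
By (2), this gives $g([x+y+s])\lesssim1$.

Next take $S_1=\{[x],[y]\}$, $S_2=\{[x+y+s],[r+y],[r+s]\}$ and $c=[x+2y]$. The set $S_2$ determines $c$ because
$$x+2y=(x+y+s)+(r+y)-(r+s).$$
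The union determines $[r]$ and $[s]$. So (4) gives $g([x+2y])+g([r])+g([s])\lesssim3$, and by (2),
$$g([x+2y])\;\lesssim\;1. \tag{5}$$

*Step 4: the lower estimate.* In $\mathbb Z_4$ we have $2(x+2y)=2x$, so $[x+2y]$ determines $[2x]$. Together with $a\in W$, this determines $[x]$, by part 5 of Lemma 3.3. Then $[x+2y]$ and $[x]$ determine $[2y]$, which together with $b\in W$ determines $[y]$. Hence
$$g([x+2y])\;\gtrsim\;g([x])+g([y])\;\gtrsim\;2 .$$
This contradicts (5) when $\epsilon$ is smaller than some absolute constant. ∎

### 3.3 Encoding with general channels

The two coding theorems of Section 2.2 reduce arbitrary experiments to the case just treated.

**Lemma 3.5.** *For no $\rho>0$ is there an experiment on $\mathcal B$ in which every yield exceeds $\rho$ and every toll link has load less than $(1+\epsilon_0)\rho$.*

*Proof.* Suppose there is one. We may assume that the states on $R_iA_i$ are pure, since enlarging a reference changes no load and decreases no yield. Choose $\lambda<(1+\epsilon_0)\rho$ greater than the load of every toll link. Run $T$ copies of the experiment side by side, and put $n=\lfloor\rho T\rfloor$.

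Encode each message as in Theorem 2.1, and let its new reference be the $R$-parts of all $2^n$ copies. The reduced state of the systems entering the network is unchanged. For a demand $(i,v)$, the original network, fed with the reduced states of the other inputs, is a channel from $A_i$ to $V_v$. Theorem 2.1, applied to this channel, shows that $X_i$ can be recovered from its reference and $V_v^T$ with error $o(1)$. The same encoding serves all the demands for message $i$.

Now replace each toll link by the simulation of Theorem 2.2, with words of at most $\lambda T$ bits. Since $\mathcal B$ is shallow, the input to each toll link is still exactly a $T$-th tensor power. Every extension of that input is obtained from its purification by a channel on the purifying system. So each replacement changes the joint state of all the systems by $o(1)$ in trace distance, and the decoding errors remain $o(1)$.

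For large $T$ we have $\lambda T\le(1+\epsilon_0)n$. By Fano's inequality, the conditional entropy for each demand is then at most $\epsilon_0n$. This is an $\epsilon_0$-code, contrary to Lemma 3.4. ∎

We next turn this into a linear inequality, and give each message a single receiver.

**Theorem 3.6.** *There is a shallow, solvable, sound pair network $\mathcal H$ whose total price $M$ is smaller than its number of pairs $K$.*

*Proof.* Consider vectors $(\alpha,\beta)$, where $\alpha$ is indexed by the demands of $\mathcal B$ and $\beta$ by its toll links. Let $\mathcal C$ be the convex cone generated by the vectors (yields, loads) of all experiments, together with the vectors that have $\alpha\le0$ and $\beta\ge0$.

The all-ones vector is not in the closure of $\mathcal C$. Otherwise, for each $\eta>0$, some non-negative rational combination of experiments would have all yields above $1-\eta$ and all toll loads below $1+\eta$. Clearing denominators and running the experiments side by side would contradict Lemma 3.5, for small $\eta$.

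By the separating hyperplane theorem, there are vectors $\nu,\mu$ such that $\nu\cdot\alpha\le\mu\cdot\beta$ on $\mathcal C$, and $\sum_j\nu_j>\sum_e\mu_e$. The second family of generators forces $\nu,\mu\ge0$. Yields and loads are non-negative, so we may decrease $\nu$ and increase $\mu$ slightly, and rescale. This gives integers $\nu_j\ge0$ and $\mu_e\ge1$ such that every experiment on $\mathcal B$ satisfies
$$\sum_j\nu_j\,\mathrm{yield}(j)\;\le\;\sum_e\mu_e\,\mathrm{load}(e), \tag{6}$$
and such that $K=\sum_j\nu_j$ exceeds $M=\sum_e\mu_e$.

To form $\mathcal H$, give the toll links of $\mathcal B$ the prices $\mu_e$. For each demand $j=(i,v)$, create $\nu_j$ new sender–receiver pairs, with a free link from $v$ to each of these receivers. Let $J_i$ be the set of all new pairs that arise from message $i$. Give each sender in $J_i$ a free link to the holder of $i$, and one to the receiver of every *other* pair in $J_i$. The messages and demands of $\mathcal H$ are those of the $K$ new pairs. This network is shallow.

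To solve $\mathcal H$, each sender puts its bit on all its links. The former holder of $i$ uses the parity of the bits in $J_i$ as its message in Lemma 3.1. Each receiver is told this parity and all the other bits in $J_i$, and so recovers its own.

For soundness, fix an experiment on $\mathcal H$. It induces one on $\mathcal B$ with the same loads. In it, $A_i$ consists of the systems that the senders in $J_i$ send to the holder of $i$. The reference $R_i$ consists of their references, and of all the systems they send directly to receivers.

Let $\tau$ be a pair that arises from $j=(i,v)$, and let $U$ be what its receiver gets from the other senders. Since $U$ is independent of $R_\tau$,
$$\mathrm{yield}(\tau)\;\le\;I(R_\tau:V_vU)\;=\;I(R_\tau:V_v\mid U)\;\le\;I(R_i:V_v)\;=\;\mathrm{yield}(j).$$
Summing over $\tau$ and applying (6) gives (1). ∎

## 4. Extension to large networks

### 4.1 The main lemma

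Let $E$ be the set of toll links of $\mathcal H$, so that $|E|\le M<K$. Let $\mathcal G$ be a pair network with prices, and with $k$ pairs. We shall use $\mathcal G$ to carry the traffic of one toll link for $k$ copies of $\mathcal H$ at once.

Take copies $\mathcal H_1,\dots,\mathcal H_k$ of $\mathcal H$. For each $e\in E$, take a copy $\mathcal G_e$ of $\mathcal G$, multiply its prices by $\mu_e$, and number its pairs $1,\dots,k$ in some order. Delete the link $e$ from $\mathcal H_u$. In its place add a free link from its tail to sender $u$ of $\mathcal G_e$, and a free link from receiver $u$ of $\mathcal G_e$ to its head. The resulting *product* is a pair network, whose $Kk$ pairs are those of the copies $\mathcal H_u$.

The traffic of the other copies reaches $\mathcal H_u$ as noise. We need the noise on its different links to be independent. Define the *conflict graph* of a pair network to have the pairs as vertices, with two pairs adjacent if a directed path leads from the sender of one to the receiver of the other. Call the product *separated* if the conflict graphs of the $\mathcal G_e$, viewed as graphs on $\{1,\dots,k\}$, are edge-disjoint.

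**Lemma 4.1.** *If $\mathcal G$ is solvable and sound, then so is every separated product of $\mathcal H$ and $\mathcal G$.*

*Proof.* Call a node of $\mathcal H$ *late* if it is the head of a toll link or a descendant of one, and *early* otherwise. Since $\mathcal H$ is shallow, the tails of its toll links are early. In the product we may thus run the early nodes first, then the networks $\mathcal G_e$, and then the late nodes. In particular, the product is acyclic. It is solvable because each $\mathcal G_e$ delivers its $k$ bits without error.

Now fix an experiment on the product. Let $C_{u,e}$ be the system that $\mathcal H_u$ passes to $\mathcal G_e$, and let $D_{u,e}$ be the system it gets back. The early nodes of $\mathcal H_u$ produce a state $\omega_u$ on the references of $\mathcal H_u$, the systems $C_{u,e}$, and the systems they pass on within $\mathcal H_u$. The joint state at this stage is $\omega_1\otimes\dots\otimes\omega_k$.

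Let $\Gamma_e(u)$ be the set of neighbours of $u$ in the conflict graph of $\mathcal G_e$. When the other outputs of $\mathcal G_e$ are discarded, $D_{u,e}$ is obtained by a channel from $C_{u,e}$ and the systems $C_{u',e}$ with $u'\in\Gamma_e(u)$. Supplying the latter in their reduced states defines a channel $\mathcal N_{u,e}$ from $C_{u,e}$ to $D_{u,e}$.

For fixed $u$, the sets $\Gamma_e(u)$ are pairwise disjoint and do not contain $u$. So the channels $\mathcal N_{u,e}$ draw on systems that are independent of one another and of $\omega_u$. Their joint action on $\omega_u$ is therefore $\bigotimes_e\mathcal N_{u,e}$.

Thus $\mathcal H_u$, viewed alone, runs an experiment on $\mathcal H$ with link channels $\mathcal N_{u,e}$. Let $\lambda_{u,e}$ be its loads. Since $\mathcal H$ is sound,
$$\sum_{\tau\text{ in }\mathcal H_u}\mathrm{yield}(\tau)\;\le\;\sum_{e\in E}\mu_e\,\lambda_{u,e}. \tag{7}$$

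Next fix $e$. The systems $C_{1,e},\dots,C_{k,e}$ are independent, and purifying each of them separately defines an experiment on $\mathcal G$. Its loads are those of $\mathcal G_e$ in the product, because the input has the same reduced state. By data processing, the yield of its pair $u$ is at least $\lambda_{u,e}$. Write $\mu'_d$ for the prices of $\mathcal G$. Since $\mathcal G$ is sound,
$$\sum_{u=1}^k\lambda_{u,e}\;\le\;\sum_{\text{toll links }d\text{ of }\mathcal G_e}\mu'_d\,\mathrm{load}(d). \tag{8}$$

The link $d$ of $\mathcal G_e$ has price $\mu_e\mu'_d$ in the product. Summing (7) over $u$ and applying (8) gives (1). ∎

Separation can be arranged at only a constant factor in size per step.

**Lemma 4.2.** *There is a constant $c$ such that, for every $t\ge0$, there is a solvable, sound pair network $\mathcal G^{(t)}$ whose number of pairs $k_t$, total price $P_t$ and number of links $\ell_t$ satisfy*
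$$k_t=K^{4t}\le c^t,\qquad P_t=(M/K)^t\,k_t,\qquad \ell_t\le c^t .$$

*Proof.* We also maintain that the conflict graph has maximum degree less than $K^{2t}$. Let $\mathcal G^{(0)}$ be a single link of price 1. It is solvable, and it is sound by data processing.

Given $\mathcal G^{(t)}$, let $\mathcal G$ be the disjoint union of $K^3$ copies of it. This is solvable and sound, and has $K^{4t+3}$ pairs. Place $|E|$ copies of its conflict graph on a common vertex set, one after another. The union of those already placed has maximum degree less than $K^{2t+1}$, and
$$2\cdot K^{2t+1}\cdot K^{2t}\;<\;K^{4t+3}.$$
By Theorem 2.3, the copies can be made edge-disjoint. Let $\mathcal G^{(t+1)}$ be the corresponding separated product. It is solvable and sound by Lemma 4.1, and has $k_{t+1}=K^4k_t$ and $P_{t+1}=MK^3P_t$.

A directed path in the product passes through at most one $\mathcal G_e$. So a pair of $\mathcal H_u$ conflicts only with pairs of $\mathcal H_u$, and of those $\mathcal H_{u'}$ with $u'\in\bigcup_e\Gamma_e(u)$. There are at most $K^{2t+1}$ such copies, so the new maximum degree is less than $K^{2t+2}$.

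Finally, if $\mathcal H$ has $\ell$ links, then $\ell_{t+1}\le K^4\ell_t+2\ell K^3k_t$. Hence $c=K^4(1+2\ell)$ suffices. ∎

### 4.2 Implications for the transmission of bits

It remains to replace prices by lengths.

*Proof of Theorem 1.1.* In $\mathcal G^{(t)}$, replace each toll link $e$, of price $\mu_e$, by a directed path of $\ell_t\mu_e$ links. The resulting network has $N$ links, where
$$\ell_tP_t\;\le\;N\;\le\;2\ell_tP_t\;\le\;2c^{2t}.$$
In particular, $N\to\infty$ with $t$. Every sender has an outgoing link, so there are at most $N$ pairs.

The network is solvable, with the new nodes forwarding their bits. Repeating the protocol $n$ times uses $n$ classical bits per link, and superdense coding replaces these by $\lceil n/2\rceil$ qubits. This proves part 1.

For part 2, we may assume $\delta n>1$. Consider a protocol without prior entanglement that sends $Q$ qubits in all. Fix the shared randomness so that the average probability of success is at least $\delta$. Let $m_e$ be the smallest number of qubits sent on a link of the path that replaces $e$. Then
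$$Q\;\ge\;\ell_t\sum_e\mu_em_e .$$

The protocol defines an experiment on $\mathcal G^{(t)}$. The reference $R_i$ is a classical copy of message $i$, and the channel on $e$ is the composition of the operations along its path. This channel factors through $m_e$ qubits, so its load is at most $2m_e$. By Fano's inequality, the yields sum to at least $k_t(\delta n-1)$. Soundness now gives
$$Q\;\ge\;\frac{\ell_tk_t}{2}\,(\delta n-1)\;\ge\;\frac N4\Big(\frac KM\Big)^{t}(\delta n-1).$$
Put $\gamma=\log(K/M)/(3\log c)$. Since $N\le2c^{2t}$, we have $\frac14(K/M)^t\ge N^\gamma$ for all large $t$. ∎

*Remark.* Suppose that the two ends of each link share a state, as do each sender and its receiver, and that all these states are independent. We can still form an experiment with the same bounds.

- On a free link, the tail prepares the state and sends one half along the link.
- The tail of a toll link $e$ of $\mathcal G^{(t)}$ has no other outgoing link. So its operation, and the states shared along the path, can be included in the channel on $e$. The halves held beyond the narrowest link of the path are independent of the purifying system, so the load is still at most $2m_e$.
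- The half $U_i$ that receiver $i$ shares with its sender is made part of $R_i$. It is independent of the message $X_i$. So if $V$ is what the receiver gets over its links, then $I(X_i:U_iV)\le I(X_iU_i:V)$, which is the yield.

Part 2 therefore holds with this assistance as well.

Finally, the two-party bound limits the saving in any network.

**Theorem 4.3.** *Suppose that a network with $k$ pairs has an error-free entanglement-assisted protocol for $n$-bit messages that sends $Q$ qubits. Then it has an error-free classical protocol, without entanglement, that sends at most $2kQ$ bits.*

*Proof.* Choose a pair for which the directed distance $d$ from sender to receiver is largest. For $0\le j<d$, regard the nodes within distance $j$ of this sender as one party, and the remaining nodes as another. The Nayak–Salzman bound [23] does not depend on the communication in the reverse direction, so at least $n/2$ qubits leave the first party. These travel on links from distance $j$ to distance $j+1$, and so different values of $j$ count different links. Hence $Q\ge dn/2$. Sending every message along a shortest path costs at most $kdn\le2kQ$ bits. ∎

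The networks of Theorem 1.1 have $k\le N$. For error-free transmission of long messages, the largest saving from prior entanglement in a directed acyclic network with $k$ pairs thus lies between $k^{\gamma}$ and $2k$, for infinitely many $k$. The best exponent remains open.
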